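\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bool}{\{0,1\}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Samp}{\mathsf{Samp}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Hide}{\mathsf{Hide}}
\newcommand{\HT}{\mathsf{HT}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Succ}{\mathbf{Succ}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\SK}{\mathit{SK}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\SD}{\mathit{SD}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Lower Bounds on White-Box Steganography\\ from Bilinear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dedi\'c, Itkis, Reyzin and Russell showed that a sender who can only sample from a channel needs about $2^w$ samples to hide $w$ bits per document. Their efficient adversary knows a secret about the channel, and they asked whether this advantage can be removed. We remove it, under assumptions on bilinear groups.

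We construct a channel of min-entropy $n$ whose sampler and support test are polynomial-size circuits given to sender, receiver and adversary alike. The circuits are generated once, with coins that no party sees. If the decision linear problem is exponentially hard, then every secure and reliable polynomial-size stegosystem for this channel has rate $O(\log n)$, which rejection sampling already achieves. The standard decision linear assumption suffices to exclude rate $n^\eta$ for every $\eta>0$. The main tool is a parsimonious reduction from circuit satisfiability to itself that hides the number of solutions. It uses neither obfuscation nor random oracles.

We also prove a weaker bound, under SXDH, for a channel described by uniformly random group elements. Finally, if pseudorandom functions exist, then some exponential hardness assumption is necessary for the $O(\log n)$ bound.
\end{abstract}

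\section{Introduction}

A stegosystem turns a secret \emph{hiddentext} into a sequence of documents that looks like ordinary communication. In the formulation of Hopper, Langford and von Ahn~\cite{HLvA}, ordinary communication is a probability distribution, the \emph{channel}, and no efficient adversary should be able to tell the two apart. The general way to achieve this is rejection sampling: draw documents until one hashes to the next $w$ hiddentext bits. This takes $2^w$ samples. In polynomial time it therefore hides only logarithmically many bits per document, however much entropy the documents have.

Dedi\'c, Itkis, Reyzin and Russell~\cite{DIRR} proved that this cost is unavoidable for a sender who uses the channel as a black box. Their proof rests on the sender's ignorance. The adversary holds a secret seed that identifies the legal documents, so the sender cannot risk sending anything it has not sampled. They point out that the proof seems to fail once the sender and receiver are given the seed, and they leave the removal of this asymmetry as an open problem.

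Behind this problem is a basic question: is high-rate steganography difficult only because the parties do not know enough about the channel? We show that, under cryptographic assumptions, it remains difficult when they have the channel's code and know everything the adversary knows.

\subsection{Model}

A channel is described by two circuits, one that samples a document and one that tests whether a document is legal. The description is drawn once and published. A \emph{white-box} stegosystem may use it in any way during key generation, encoding and decoding. The adversary receives the same description and nothing else.

Counting samples makes no sense in this model, so we count computation. We have to count the receiver's computation too, because an unbounded receiver could invert the sampler and read a ciphertext that the sender had used as its coins.

\subsection{Desirable Characteristics of a Hard Channel}

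\paragraph*{Public.}
Detecting a bad stegotext should require no secret. Our adversary only runs the published test.

\paragraph*{Truthful.}
As stressed in~\cite{DIRR}, a lower bound means little if the channel has less entropy than the encoder was promised. Every description of our main channel defines the uniform distribution on exactly $2^n$ documents, and the test accepts exactly those.

\paragraph*{Hard for all stegosystems at once.}
It is easier to defeat a stegosystem if the channel may be tuned to its rate or running time. Our main channel generator is fixed, and the stegosystem may use any polynomial amount of computation.

\subsection{Our Contributions}

Our main assumption is the decision linear assumption (DLIN) in bilinear groups, in either its standard form or an exponential form (Section~\ref{sec-groups}). We prove the following.

\begin{itemize}
\item \emph{A white-box lower bound} (Theorem~\ref{thm-main}). There is a channel of min-entropy $n$ with all three characteristics above on which, under exponential DLIN, a secure and reliable stegosystem of rate $w$ has circuit size at least
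\[
2^{\Omega(\min(w,\;2^{\sqrt{\log n}}))}/\poly(n).
\]
In particular, polynomial-size stegosystems have rate $O(\log n)$, matching rejection sampling. If the channel may depend on $w$, the bound is $2^{\Omega(w)}/\poly(n)$ for all $w\le n$. Standard DLIN excludes rate $n^\eta$ for every constant $\eta>0$.

\item \emph{A reduction that hides the number of solutions} (Theorem~\ref{thm-hide}). Any circuit can be turned into a slightly larger one whose solutions are in bijection with the original ones. Under DLIN in a group of $\lambda$-bit order, the result is indistinguishable from a circuit with at most $2^{4\lambda}$ solutions, even given the bijection.

\item \emph{A channel with a uniformly random description} (Theorem~\ref{thm-random}). The main channel is generated with coins that must be erased. For a second channel, described by uniformly random group elements, we prove a weaker bound. Under exponential SXDH, hiding a prescribed constant fraction of the entropy takes exponential size.

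\item \emph{Necessity of exponential hardness} (Theorem~\ref{thm-necessary}). If pseudorandom functions exist and circuit satisfiability has subexponential circuits, then every channel in our model admits rate $\omega(\log n)$.
\end{itemize}

Compared with~\cite{DIRR}, we pay in two ways. We assume more than pseudorandom functions, and our exponent is $\Omega(w)$ rather than $w$.

\subsection{Related Work}

\paragraph{Constructions.}
Rejection sampling is analyzed in~\cite{HLvA,DIRR}. Much higher rates are possible when the parties can compute the conditional probabilities of successive symbols, as they can for a language model; see, e.g.,~\cite{Meteor}. Under our assumptions, the code of a sampler is no substitute for those probabilities.

\paragraph{Bounds on the Rate.}
The hard channels of~\cite{DIRR,BL} are given to the encoder as oracles. Li\'skiewicz, Reischuk and W\"olfel~\cite{LRW} argue that insecurity in that setting need not mean detectability in practice. That objection does not apply to an adversary who runs a public test.

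The closest results concern anamorphic encryption~\cite{PPY}, where the documents are ciphertexts and the adversary is handed the decryption key. After a black-box bound by Catalano, Giunta and Migliaro~\cite{CGM}, encryption schemes admitting only logarithmically many covert bits were built by Dodis and Goldin~\cite{DG}, Carnemolla et al.~\cite{CCGM} and Avitabile et al.~\cite{ABGMM}. The last work gives one scheme from public-key encryption and Zhandry's extremely lossy functions~\cite{Zha}, and another that also needs unique non-interactive zero-knowledge proofs. Such proofs are known from obfuscation and require witness encryption; see~\cite{QTW}.

We take from this line of work the idea of switching to a lossy mode and then counting. The difficulty is to keep the sender inside the image of the lossy function. As far as we know, earlier bounds do this with a secret held by the adversary, a random oracle, or obfuscation. Our contribution is an exact, public test for the image, built from bilinear groups alone.

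\paragraph{Techniques.}
We start from the lossy function of Peikert and Waters~\cite{PW}; see~\cite{FGKRS} for lossy functions from DLIN. Composing lossy functions over groups of many sizes is Zhandry's idea~\cite{Zha}. Our tags are those of Kiltz and Wee's arguments for linear subspaces~\cite{KW}, with a different verification key that makes them perfectly sound. Multiplying two independent encryptions of a vector is familiar from functional encryption for quadratic functions~\cite{BCFG,Wee}. Hsiao, Lu and Reyzin~\cite{HLR} used unique proofs for a related purpose, separating pseudoentropy from incompressibility.

\section{Definitions}

Logarithms are to base 2. The size of a circuit counts its inputs and outputs. We write $\Sat(V)$ for the set of inputs that a circuit $V$ accepts.

\subsection{Steganography}

\begin{definition}\label{def-channel}
A \emph{public channel} is a triple $(\Gen,\Samp,\Test)$ of polynomial-time algorithms, the first two probabilistic. $\Gen(1^n)$ outputs a \emph{description} $\omega$. For every such $\omega$ there is a set $D_\omega$ of $2^n$ documents such that $\Samp(\omega)$ is uniform on $D_\omega$ and $\Test(\omega,\cdot)$ accepts exactly $D_\omega$. Ordinary communication consists of independent samples from $D_\omega$.
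\end{definition}

\begin{definition}
A \emph{white-box stegosystem} of rate $w$ and length $l$ is a triple of probabilistic circuits. $\SK(\omega)$ outputs a key $K$. For $m\in\bool^{lw}$, the encoder $\SE(\omega,K,m)$ outputs documents $s_1,\dots,s_l$. The decoder $\SD(\omega,K,s_1,\dots,s_l)$ outputs a hiddentext. The \emph{cost} $T$ is the total size of the three circuits.
\end{definition}

The circuits may depend arbitrarily on $n$ and on the three channel algorithms, but they are chosen before $\omega$ is drawn. The key may contain an initial state, a public-key pair, or the results of preprocessing $\omega$. Hence stateful and public-key stegosystems are covered. Note that $T\ge\max(l,lw)$.

\paragraph*{Reliability and Security.}
These are as in~\cite{DIRR}, with probabilities also taken over $\omega$. The \emph{unreliability} $\rho$ is the largest probability, over hiddentexts, of incorrect decoding. An adversary gets $\omega$ and an oracle that answers each hiddentext either with its encoding or with $l$ fresh samples. The \emph{insecurity} $\epsilon$ is its advantage in telling which.

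Our lower bounds apply to a less demanding quantity. For a uniformly random $m$, let
\[
\Succ=\Pr[\,\Test(\omega,s_i)=1\text{ for all }i,\text{ and }\SD(\omega,K,s_1,\dots,s_l)=m\,].
\]
Consider the adversary that submits one random hiddentext and runs $\Test$ on the answer. True samples always pass, so
\begin{equation}\label{eq-succ}
\Succ\ge 1-\rho-\epsilon,
\end{equation}
even when $\epsilon$ is measured against this adversary alone.

\subsection{Bilinear Groups}\label{sec-groups}

A group generator $\GG(1^\lambda)$, for $\lambda\ge2$, outputs a description $\Gamma$ of groups $G,G_T$ of $\lambda$-bit prime order $p$, a generator $g$ of $G$, and a nondegenerate bilinear map $G\times G\to G_T$. Elements have unique encodings. Generation, group operations, the pairing, and recognizing encodings of elements of $G$ take time $\poly(\lambda)$, and all but the first are deterministic.

We write $[x]$ for $g^x$, entrywise for matrices. Given $[X]$, one can compute $[LX]$ and $[XL]$ for a known matrix $L$. Given $[X],[Y],[Z]$, one can test whether $XY=Z$. We let algorithms draw uniformly from $\Z_p$, $\Z_p^*$ and $\mathrm{GL}_3(\Z_p)$. Truncated rejection sampling does this with exponentially small error and without leaving these sets, which affects none of our bounds.

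The DLIN problem~\cite{BBS} is to distinguish
\[
(\Gamma,[a],[b],[ar],[bs],[r+s])\quad\text{from}\quad(\Gamma,[a],[b],[ar],[bs],[z])
\]
for uniform $a,b\in\Z_p^*$ and $r,s,z\in\Z_p$. Let $\delta(\lambda,t)$ be $2^{-\lambda}$ plus the best advantage of a circuit of size at most $t$.

\begin{definition}
\emph{Standard DLIN} holds if $\delta(\lambda,t(\lambda))$ is negligible for every polynomial $t$. \emph{Exponential DLIN} holds if there are $\gamma>0$ and $\lambda_0\ge2$ with $\delta(\lambda,2^{\gamma\lambda})\le2^{-\gamma\lambda}$ for all $\lambda\ge\lambda_0$.
\end{definition}

The exponential form is a bilinear analogue of the assumption in~\cite{Zha}, and it is a strong one. It fails on elliptic curves of bounded embedding degree, where discrete logarithms take subexponential time. However, our group elements may have any length $\poly(\lambda)$. A candidate is thus a Cocks--Pinch curve~\cite{FST} whose embedding degree is a sufficiently large polynomial in $\lambda$; we know of no subexponential attack there. Such a curve has an asymmetric pairing on $G_1\times G_2$. One takes $G=\{(g_1^x,g_2^x)\}$, and DLIN in $G$ is then the bilateral form of the assumption, as in~\cite{Wee}.

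We use DLIN through the following standard fact (cf.~\cite{NS}).

\begin{lemma}\label{lem-matrix}
Let $P\in\Z_p^{2\times k}$, $S\in(\Z_p^*)^{k'\times2}$ and $W\in\Z_p^{k'\times k}$ be uniform. A circuit of size $t$ distinguishes $(\Gamma,[P],[SP])$ from $(\Gamma,[P],[W])$ with advantage at most $kk'\,\delta(\lambda,t+\poly(kk'\lambda))$.
\end{lemma}

\begin{proof}
Replace the entries of $SP$ by uniform values one at a time. To embed a DLIN challenge at entry $(i,j)$, implicitly let row $i$ of $S$ be $(1/a,1/b)$ and column $j$ of $P$ be $(ar,bs)^\top$. Their product is $r+s$. Generate every other column of $P$ as $(ar',bs')^\top$ with known uniform $r',s'$, so that its product with row $i$ is known. Choose the other rows of $S$ directly.
\end{proof}

\section{The Lower Bound}

We will build descriptions that are indistinguishable from \emph{lossy} ones, whose test accepts only a few documents. A stegosystem cannot succeed on a lossy description, because there are too few documents to carry the hiddentext. But success is an efficiently checkable event, so a cheap stegosystem cannot succeed on a real description either. Lossy descriptions occur only in the proof; the stegosystem is never required to work on them.

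An ordinary lossy function is not enough as a sampler. If its image cannot be recognized, the encoder may simply leave the image. Attaching a proof of membership does not obviously help, since the proof can itself carry the hiddentext. We need the set of \emph{all} accepted strings, proofs included, to shrink without anyone noticing.

We begin with the counting argument. We then show how to enforce a linear equation without revealing it, use this to hide the number of solutions of any circuit, and apply the result repeatedly to its own output.

\subsection{Lower Bound When Few Documents Are Available}

\begin{lemma}\label{lem-count}
Fix any string $\omega$, any set $X$ of documents, and any stegosystem of rate $w$ and length $l$. For uniform $m$, the probability that $s_1,\dots,s_l\in X$ and that $m$ is decoded correctly is at most $(|X|/2^w)^l$.
\end{lemma}

\begin{proof}
Fix the key and the decoder's coins, which are independent of $m$. The decoder maps $X^l$ to at most $|X|^l$ of the $2^{lw}$ hiddentexts, and $m$ must be one of them.
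\end{proof}

\subsection{Hidden Linear Tests}

Suppose that honest parties produce vectors $[y]$ with $y$ in the column span of a matrix $M$ with $k$ rows. Let $\varphi\in\Z_p^{1\times k}$ satisfy $\varphi M=0$. We want everyone to be able to enforce the equation $\varphi y=0$, while no one can tell whether $\varphi$ is zero.

The procedure $\HT(\varphi,M)$ picks uniform $U\in\Z_p^{2\times k}$ and $R\in\mathrm{GL}_3(\Z_p)$, sets
\[
Q=R\begin{pmatrix}\varphi&0\\ U&-I_2\end{pmatrix}\in\Z_p^{3\times(k+2)},
\]
and outputs $([Q],[UM])$. We call $Uy$ the \emph{tag} of $y$. Since $R$ is invertible,
\begin{equation}\label{eq-test}
Q\begin{pmatrix}y\\ \sigma\end{pmatrix}=0\quad\Longleftrightarrow\quad \varphi y=0\ \text{ and }\ \sigma=Uy.
\end{equation}
The left side can be checked from $[Q],[y],[\sigma]$ with $3(k+2)$ pairings. Anyone who knows $z$ can compute the tag of $Mz$ in the exponent from $[UM]$. Note also that $\HT(0,M)$ can be sampled given only $[M]$.

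\begin{lemma}\label{lem-test}
Suppose that a distinguisher of size $t$, given $\Gamma$, chooses $\varphi$ and $M$ with $\varphi M=0$. Its advantage in telling $\HT(\varphi,M)$ from $\HT(0,M)$ is $O(\delta(\lambda,t'))$, where $t'-t$ is polynomial in $\lambda$ and the dimensions of $M$.
\end{lemma}

\begin{proof}
A uniform square matrix is singular with probability less than $2/p\le4\cdot2^{-\lambda}$. The output of $\HT$ can be computed from $[R]$, $\varphi$, $M$ and $U$. So, by Lemma~\ref{lem-matrix}, at a cost of $O(\delta(\lambda,t'))$ we may replace $R$ in both experiments by
\[
\begin{pmatrix}I_2\\ S\end{pmatrix}P,\qquad\text{with uniform }P\in\Z_p^{2\times3},\ S\in(\Z_p^*)^{1\times2}.
\]
Write $P=(P_1\mid P_2)$, where $P_1$ is a column. Except with probability $2/p$, the block $P_2$ is invertible. Fix $S$ and such a $P$, and put $U^*=U+P_2^{-1}P_1\varphi$. Then
\[
Q=\begin{pmatrix}I_2\\ S\end{pmatrix}P_2\,(U^*\mid -I_2)\qquad\text{and}\qquad UM=U^*M,
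\]
the latter because $\varphi M=0$. Since $U^*$ is uniform, the distribution of the output no longer depends on $\varphi$.
\end{proof}

\subsection{Hiding the Number of Solutions of a Circuit}\label{sec-hide}

\begin{theorem}\label{thm-hide}
There are a constant $c$ and a probabilistic polynomial-time algorithm $\Hide$ with the following properties. On input $1^\lambda$, a circuit $V$ of size $N$ and a bit $\theta$, it outputs circuits $F$ and $V'$ such that:
\begin{enumerate}
\item $V'$ has size at most $\lambda^cN$, and $F$ maps $\Sat(V)$ into $\Sat(V')$.
\item If $\theta=1$, then $F$ is a bijection from $\Sat(V)$ to $\Sat(V')$.
\item If $\theta=0$, then $|\Sat(V')|\le2^{4\lambda}$.
\item A circuit of size $t$ distinguishes the outputs for $\theta=0$ and $\theta=1$ with advantage at most $cN^2\,\delta(\lambda,t+(\lambda N)^c)$.
\end{enumerate}
The first three properties hold for all coins of $\Hide$.
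\end{theorem}

It is important that the size of $V'$ is linear in $N$, because we will apply $\Hide$ a superconstant number of times.

\begin{proof}
A solution of $V'$ will consist of two deterministic encryptions of the wire values of $V$, some products of their entries, and tags. For $\theta=1$, hidden tests check that the plaintext is an accepting computation and that it was encrypted correctly. For $\theta=0$, they check that the plaintext is zero. Draw $\Gamma\gets\GG(1^\lambda)$.

\paragraph{The Equations.}
We take circuits to consist of NAND gates. Number the wires of $V$ (inputs and gates) $1,\dots,N$ in topological order, with the output last. Introduce variables $u=(u_0,\dots,u_N)^\top$ over $\Z_p$ and the equations
\begin{align*}
u_ju_j&=u_j&&\text{for each input }j,\\
u_au_b&=u_0-u_d&&\text{for each gate }d\text{ with inputs }a,b,\\
u_Nu_N&=u_0.
\end{align*}
Each has the form $u_au_b=\mu u_0+\nu u_d$ with $a,b,d\ge1$. The solutions with $u_0=1$ are exactly the wire values of accepting computations. Call these vectors \emph{valid}; they are in bijection with $\Sat(V)$.

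Let $\mathcal Z$ be the linear space of matrices $Z$, indexed by $\{0,\dots,N\}^2$, such that $Z_{j0}=Z_{0j}$ for all $j$ and $Z_{ab}=\mu Z_{00}+\nu Z_{d0}$ for each equation. It contains $uu^\top$ for every valid $u$. Compute a basis $Z_1,Z_2,\dots$ of $\mathcal Z$ from $V$ and $p$.

\paragraph{The Encryptions.}
Pick uniform $P\in\Z_p^{2\times N}$ and $S\in(\Z_p^*)^{N\times2}$. Let $S_j$ be row $j$ of $S$, and write $\bar u=(u_1,\dots,u_N)^\top$. Define a matrix $A$ with rows indexed by $\mathcal I=\{-2,-1,0,\dots,N\}$ through
\[
(Au)_0=u_0,\qquad (Au)_{-i}=(P\bar u)_i\quad(i=1,2),\qquad (Au)_j=\theta u_j+S_jP\bar u\quad(j\ge1).
\]
Define the decryption matrix $E$ through
\[
(Ev)_0=v_0,\qquad (Ev)_j=v_j-S_j(v_{-1},v_{-2})^\top\quad(j\ge1).
\]
Then $EA=\mathrm{diag}(1,\theta,\dots,\theta)$. Define $A'$ and $E'$ in the same way from independent $P'$ and $S'$.

We will keep only $O(N)$ entries of the matrix $(Au)(A'u)^\top$. Let $J\subseteq\mathcal I^2$ consist of all $(i,j)$ with $i\le0$ or $j\le0$, together with the pairs $(a,b)$ that occur on the left of an equation. Let $M$ be the matrix whose columns are the restrictions to $J$ of $AZ_1A'^\top,AZ_2A'^\top,\dots$.

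\paragraph{The Tests.}
For a matrix $Y$ indexed by $\mathcal I^2$, put $\hat Y=EYE'^\top$. The entry $\hat Y_{ab}$ is a linear form in at most nine entries of $Y$. These all lie in $J$ if $a=0$, if $b=0$, or if $(a,b)$ occurs in an equation. Consider the following linear forms in the entries of $Y$ indexed by $J$:
\begin{enumerate}
\item[(a)] $\hat Y_{j0}-\hat Y_{0j}$, for $1\le j\le N$;
\item[(b)] $\hat Y_{ab}-\mu\hat Y_{00}-\nu\hat Y_{d0}$, for each equation;
\item[(c)] $Y_{-i,0}-\sum_{j\ge1}P_{ij}\hat Y_{j0}$ and $Y_{0,-i}-\sum_{j\ge1}P'_{ij}\hat Y_{0j}$, for $i=1,2$;
\item[(d)] $\hat Y_{j0}$ and $\hat Y_{0j}$, for $1\le j\le N$.
\end{enumerate}
The \emph{scope} of a form is the set of positions that occur when it is written out, whatever the values of the coefficients. Scopes depend only on $V$. The four forms in (c) have scopes of size $N+2$, and the other $O(N)$ forms have scopes of constant size.

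If $\theta=1$, replace the forms in (d) by zero. If $\theta=0$, replace those in (a), (b) and (c) by zero. Every form keeps its scope.

Each resulting form vanishes on $Y=AZA'^\top$ for all $Z\in\mathcal Z$. Indeed, if $\theta=1$, then $\hat Y=Z$. This handles (a) and (b), and (c) follows from $Y_{-i,0}=\sum_jP_{ij}Z_{j0}$ and its counterpart for $P'$. If $\theta=0$, then $\hat Y$ is zero outside position $(0,0)$, which handles (d).

Thus, for each form $\varphi$ in the list, $\varphi M_\varphi=0$, where $M_\varphi$ consists of the rows of $M$ in the scope of $\varphi$. Run $\HT(\varphi,M_\varphi)$ independently for each form, including those replaced by zero. The \emph{public data} are $\Gamma$, $[M]$ and the outputs of these runs.

\paragraph{The Circuits.}
Both circuits are computed from $V$ and the public data by a procedure that does not use $\theta$.

On $x\in\Sat(V)$, the circuit $F$ computes the valid vector $u$ and writes $uu^\top=\sum_iz_iZ_i$. It outputs $[Mz]$, which is $[(Au)(A'u)^\top]$ restricted to $J$, along with its tag for each form, in the exponent.

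The circuit $V'$ parses its input as elements $[Y_{ij}]$ for $(i,j)\in J$ and one tag per form. It accepts if all of these are encodings of elements of $G$, every hidden test passes, and
\begin{equation}\label{eq-open}
Y_{00}=1,\qquad Y_{ij}=Y_{i0}Y_{0j}\quad\text{for all }(i,j)\in J.
\end{equation}
The scopes have total size $O(N)$, so $V'$ performs $O(N)$ operations of size $\poly(\lambda)$ each. Outputs of $F$ pass the hidden tests by~(\ref{eq-test}). They satisfy~(\ref{eq-open}) because $(Au)_0=(A'u)_0=1$. This proves property 1.

\paragraph{The Solutions.}
Take any input accepted by $V'$. Put $v_i=Y_{i0}$ and $v'_i=Y_{0i}$ for $i\in\mathcal I$, and let $u=Ev$ and $u'=E'v'$. By~(\ref{eq-open}), $Y$ agrees with $vv'^\top$ on $J$. Hence $u_0=u'_0=1$, and $\hat Y_{ab}=u_au'_b$ for every entry used in the forms. By~(\ref{eq-test}), $Y$ determines the tags. Since encodings are unique, the pair $(v,v')$ determines the entire input.

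Let $\theta=1$. Then (a) gives $u=u'$, and (b) shows that $u$ is valid. By (c), $(v_{-1},v_{-2})^\top=P\bar u$. The definition of $E$ now gives $v_j=u_j+S_jP\bar u$ for $j\ge1$, so $v=Au$. Likewise $v'=A'u$. The input therefore equals $F(x)$ for the $x\in\Sat(V)$ corresponding to $u$. Moreover, $F$ is injective on $\Sat(V)$ because $EAu=u$. This proves property 2.

Let $\theta=0$. Then (d) gives $u_j=u'_j=0$ for all $j\ge1$. So $v$ is determined by $v_{-1},v_{-2}$, and $v'$ by $v'_{-1},v'_{-2}$. At most $p^4\le2^{4\lambda}$ inputs are accepted, which proves property 3.

\paragraph{Indistinguishability.}
We change the public data from $\theta=1$ to $\theta=0$ in four steps. Throughout, $\delta$ stands for $\delta(\lambda,t+\poly(\lambda N))$.

First, replace each $\HT(\varphi,M_\varphi)$ by $\HT(0,M_\varphi)$, one at a time. The reduction chooses $P,S,P',S'$ itself, so Lemma~\ref{lem-test} applies, and the total cost is $O(N\delta)$. The public data can now be sampled from $\Gamma$ and $[M]$ alone.

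Second, change $\theta$ to $0$ inside $A$. A reduction that chooses $A'$ itself can compute $[M]$ from $[A]$, and hence from $[P]$ and $[SP+\theta I_N]$. For either value of $\theta$, Lemma~\ref{lem-matrix} lets us replace $SP+\theta I_N$ by a uniform matrix. So this step costs at most $2N^2\delta$.

Third, change $\theta$ to $0$ inside $A'$ in the same way, with the reduction choosing $A$.

Finally, restore the forms in (d). They vanish on the columns of the new $M$, so by Lemma~\ref{lem-test} this costs $O(N\delta)$. We have reached the public data for $\theta=0$, which proves property 4.
\end{proof}

\subsection{Lower Bound for All Efficient Stegosystems}

No single group size suffices for a logarithmic bound. A small group can be broken by the stegosystem, while a large group leaves too many documents in the lossy mode. We therefore use many sizes, with each application of $\Hide$ taking the previous test as its input.

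Let $\Lambda=\{\lambda_1<\dots<\lambda_L\}$ be a set of integers, each at least $2$, and let $\Pi=(n+2)\prod_i\lambda_i$. Let $V_0$ be a circuit of size $n+2$ that accepts all of $\bool^n$. The channel $\mathcal C_\Lambda$ is defined as follows.

\begin{quote}
$\Gen(1^n)$: for $i=1,\dots,L$, let $(F_i,V_i)\gets\Hide(1^{\lambda_i},V_{i-1},1)$. Output $\omega=(F_1,\dots,F_L,V_L)$.

$\Samp(\omega)$: output $F_L(\cdots F_1(x)\cdots)$ for a uniform $x\in\bool^n$.

$\Test(\omega,s)$: output $V_L(s)$.
\end{quote}

\begin{lemma}\label{lem-chain}
There is a constant $c$ such that these algorithms run in time $\Pi^c$ and satisfy the remaining conditions of Definition~\ref{def-channel}. Moreover, for every $\lambda\in\Lambda$ and every stegosystem of rate $w$, length $l$ and cost $T$,
\[
\Succ\le2^{(4\lambda-w)l}+\Pi^c\,\delta(\lambda,\Pi^cT).
\]
\end{lemma}

\begin{proof}
By property 1 of Theorem~\ref{thm-hide}, every $V_i$ has size $\Pi^{O(1)}$, which gives the running times. By property 2, $F_L\circ\dots\circ F_1$ is a bijection from $\bool^n$ to $\Sat(V_L)$.

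Let $\lambda=\lambda_i$. Generate $\tilde\omega$ like $\omega$, but with $\theta=0$ in step $i$ only. Then $|\Sat(V_i)|\le2^{4\lambda}$. Property 2 holds for every input circuit, so the later steps preserve the number of solutions. Hence $\Test(\tilde\omega,\cdot)$ accepts at most $2^{4\lambda}$ documents. By Lemma~\ref{lem-count}, the stegosystem succeeds on $\tilde\omega$ with probability at most $2^{(4\lambda-w)l}$.

Fix the coins of the first $i-1$ steps. Given $(F_i,V_i)$, a distinguisher can perform the remaining steps, run the stegosystem on a random hiddentext, and report whether it succeeded. Its size is $\Pi^{O(1)}T$. By property 4, the success probabilities on $\omega$ and $\tilde\omega$ differ by at most $\Pi^c\delta(\lambda,\Pi^cT)$ for a suitable $c$. Averaging over the fixed coins completes the proof.
\end{proof}

For $n\ge2$, let
\[
\Lambda_n=\{2^i:1\le i\le\lceil\sqrt{\log n}\,\rceil\}\ \cup\ \{2^{2^i}:i\ge0,\ 2^{2^i}\le n\}.
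\]
The elements of the first set have product $2^{O(\log n)}$, and those of the second have product at most $n^2$. So $\Pi=n^{O(1)}$, and $\mathcal C_{\Lambda_n}$ is a public channel.

\begin{theorem}\label{thm-main}
The following hold for white-box stegosystems on the public channel $\mathcal C_{\Lambda_n}$.
\begin{enumerate}
\item Under standard DLIN, for every constant $\eta>0$, every stegosystem of polynomial cost and rate at least $n^\eta$ has negligible $\Succ$.
\item Under exponential DLIN, there are constants $\alpha,C>0$ such that, for all $n\ge2$, every stegosystem of rate $w$, cost $T$, unreliability $\rho$ and insecurity $\epsilon$ satisfies
\[
1-\rho-\epsilon\ \le\ \Succ\ \le\ n^C\,T\,2^{-\alpha w^*},\qquad\text{where }w^*=\min\bigl(w,2^{\sqrt{\log n}}\bigr).
\]
In particular, if $T$ and $1/\Succ$ are polynomially bounded, then $w=O(\log n)$.
\end{enumerate}
For any prescribed rate $w$ with $16\le w\le n$, adding $\lfloor w/8\rfloor$ to $\Lambda_n$ gives a channel on which the bound of part 2 holds at that rate with $w^*=w$.
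\end{theorem}

\begin{proof}
For part 1 we may assume $\eta\le1$. For large $n$, take the largest $\lambda$ of the form $2^{2^i}$ with $\lambda\le n^\eta/8$. Then $\lambda\in\Lambda_n$ and $\lambda^2>n^\eta/8$, so $\Pi^cT$ is polynomial in $\lambda$. Both terms in Lemma~\ref{lem-chain} are negligible.

In part 2, the first inequality is~(\ref{eq-succ}). Let $\alpha=\gamma/16$. If $w^*<16\lambda_0$, the second inequality is trivial for large enough $C$. Otherwise, $\Lambda_n$ contains a power of two $\lambda$ with $w^*/16<\lambda\le w^*/8$. If $\Pi^cT\le2^{\gamma\lambda}$, then Lemma~\ref{lem-chain} gives
\[
\Succ\le2^{-4\lambda}+\Pi^c2^{-\gamma\lambda}\le2\Pi^c2^{-\gamma\lambda},
\]
where we used that $\gamma\le1$ by the definition of $\delta$. If $\Pi^cT>2^{\gamma\lambda}$, then $\Succ\le1<\Pi^cT2^{-\gamma\lambda}$. In both cases $\Succ\le2\Pi^cT2^{-\alpha w^*}$, as required.

For the last statement, repeat this argument with $\lambda=\lfloor w/8\rfloor$. Adding this element multiplies $\Pi$ by at most $n$.
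\end{proof}

\paragraph{Discussion.}
Rejection sampling achieves any rate $O(\log n)$ on this channel at polynomial cost (Section~\ref{sec-necessary}). So under exponential DLIN, the code of the sampler and the test give no asymptotic improvement in rate over a sampling oracle. In the language of~\cite{Zha}, the map $F_L\circ\dots\circ F_1$ is then an extremely lossy function. Its new feature is a public test that recognizes the image exactly in the injective mode and accepts only polynomially many strings in the lossy mode.

\subsection{Two Consequences}

\paragraph{A Fixed Channel.}
In~\cite{DIRR} a channel may depend on the history. A stegosystem must then be reliable for every history and secure for histories supplied by the adversary. In that model we need no separate setup.

\begin{corollary}
There is a fixed history-dependent channel, with min-entropy at least $n$ and a uniform polynomial-time sampler, for which parts 1 and 2 of Theorem~\ref{thm-main} hold under their respective assumptions as bounds on $1-\rho-\epsilon$. They apply to all stegosystems in the model of~\cite{DIRR}, including nonuniform ones designed for this channel.
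\end{corollary}

\begin{proof}
The first document is $\omega\gets\Gen(1^n)$ followed by $n$ random bits. All later documents are drawn from $D_\omega$. The adversary samples a first document, supplies it as the history, and runs $\Test$ on the answer. A stegosystem run on this history is a white-box stegosystem for $\mathcal C_{\Lambda_n}$; its sampling queries can be answered at polynomial cost.
\end{proof}

The corollary says nothing about a sender who chooses the first document or knows the coins behind it.

\paragraph{Encryption That Resists Covert Communication.}
Let $\omega$ be a public parameter, and suppose its documents have $N$ bits. A user picks a group with $\lambda=\lfloor n/8\rfloor$, matrices $P,S$ as in Section~\ref{sec-hide}, and a universal hash function $\chi$ with $\lfloor n/2\rfloor$ output bits. The public key is $(\Gamma,[P],[SP+I_N],\chi)$ and the secret key is $S$. A plaintext $x$ is encrypted as
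\[
([Ps],\ [(SP+I_N)s],\ \chi(s)\oplus x),\qquad s\gets\Samp(\omega).
\]
The secret key reveals $[s]$, hence the bit vector $s$, hence $x$.

The scheme is semantically secure under DLIN, even against someone who kept the coins of $\Gen$. By Lemma~\ref{lem-matrix} we may replace $SP+I_N$ by $SP$. The first two components then take at most $p^2\le2^{n/4}$ values. Given them, $\chi(s)$ is $2^{-\Omega(n)}$-close to uniform by the leftover hash lemma~\cite{DORS}.

An auditor who is given the user's keys and the plaintext recovers $s$, runs $\Test$, and checks that encrypting with $s$ reproduces the ciphertext. Honest ciphertexts always pass. The auditor needs no trapdoor for $\omega$, as in the setting that Dodis and Goldin~\cite{DG} call Warrantland.

\begin{corollary}
Assume exponential DLIN. Suppose that polynomial-size parties, given $\omega$, replace key generation and encryption and share an additional key. If with inverse-polynomial probability they pass the audit on given plaintexts and transmit a random covert message, then that message has $O(\log n)$ bits per ciphertext.
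\end{corollary}

\begin{proof}
Let $K$ consist of all the keys and the plaintexts. The stegoencoder produces the ciphertexts and outputs the documents $s$ recovered from them. The stegodecoder re-encrypts with these documents and runs the covert decoder. Whenever the audit passes, the documents pass $\Test$ and the original ciphertexts are reproduced. Now apply Theorem~\ref{thm-main}.
\end{proof}

\section{A Channel with a Uniformly Random Description}

The description of $\mathcal C_\Lambda$ is computed from secret exponents. We now give a channel whose description, apart from the group, consists of independent uniform group elements. On elliptic curves, such elements can be derived from a public random string without anyone learning their logarithms. The price is a smaller gap between entropy and rate, and an entropy guarantee that fails for a small fraction of descriptions.

In this section $\Gamma$ describes an asymmetric pairing on $G_1\times G_2$, with the same efficiency conventions and with notation $[\cdot]_1,[\cdot]_2$. Let $\delta'(\lambda,t)$ be $2^{-\lambda}$ plus the best advantage of a size-$t$ circuit against the decisional Diffie--Hellman problem (DDH) in either group. \emph{Standard} and \emph{exponential SXDH} are defined like their DLIN counterparts, using $\delta'$.

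The description is $\omega=(\Gamma,[A]_1,[B]_2)$ for uniform $A,B\in\Z_p^{k\times k}$. The sampler outputs $([AX]_1,[XB]_2)$ for a uniform $X\in\Z_p^{k\times k}$. The test accepts $([Y]_1,[Y']_2)$ if $YB=AY'$, so all samples pass.

\begin{theorem}\label{thm-random}
Except with probability $2/p$ over $A$, the sampler is uniform on $p^{k^2}$ documents and the test accepts exactly those. There is a constant $c$ such that every white-box stegosystem of rate $w$, length $l$ and cost $T$ satisfies
\[
\Succ\le2^{(2k\lambda-w)l}+ck^2\,\delta'(\lambda,(k\lambda)^cT).
\]
\end{theorem}

\begin{proof}
Suppose that $A$ is invertible. Then the sampler is injective in $X$. If $YB=AY'$, then $X=A^{-1}Y$ satisfies $Y'=XB$. This proves the first statement.

Write $\delta'$ for $\delta'(\lambda,(k\lambda)^cT)$. Replace $A$ by $a\tilde a^\top$ and $B$ by $\tilde b\,b^\top$, where $\tilde a,\tilde b\in\Z_p^k$ are uniform and $a,b\in\Z_p^k$ are uniform subject to $a_1=b_1=1$. A hybrid over the entries, with a DDH challenge embedded as $(a_i,\tilde a_j,a_i\tilde a_j)$ or $(\tilde b_i,b_j,\tilde b_ib_j)$, shows that $\Succ$ changes by at most $2k^2\delta'$.

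Call a document \emph{regular} if, for all $i$ and $j$, row $i$ of $Y$ is $a_i$ times its first row and column $j$ of $Y'$ is $b_j$ times its first column. There are $p^{2k}$ regular documents. By Lemma~\ref{lem-count}, the stegosystem succeeds using only regular documents with probability at most $2^{(2k\lambda-w)l}$.

It remains to bound the probability that it outputs an accepted document that is not regular. An accepted document satisfies $Y\tilde b\,b^\top=a\tilde a^\top Y'$. Subtract $a_i$ times the first row of this equation from row $i$, and look at the first column. This gives
\[
(Y_i-a_iY_1)\,\tilde b=0,
\]
where $Y_i$ is row $i$ of $Y$. Consider a reduction that is given $[\tilde b]_2$ and chooses $a,\tilde a,b$ itself. If some accepted document violates the row condition, the reduction finds a nonzero row vector $[z]_1$ with $z\tilde b=0$.

This is the double pairing problem of~\cite{AFGHO}, and we recall why it is hard. By DDH, $([\tilde b]_2,[r\tilde b]_2)$ for a uniform scalar $r$ is indistinguishable from a pair of independent uniform vectors, up to advantage $k\delta'$. Run the reduction on the first vector, and accept if it finds a nonzero $z$ that annihilates both. In the first case we accept whenever the reduction succeeds. In the second we accept with probability at most $1/p$. So an accepted document violates the row condition with probability at most $k\delta'+1/p$. The column condition is symmetric.
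\end{proof}

Let $h=k^2(\lambda-1)$, a lower bound on the min-entropy when $A$ is invertible. For a constant $\beta>0$, take $k=\lceil6/\beta\rceil$, so that $\beta h\ge3k\lambda$. Under exponential SXDH, a stegosystem of rate $\beta h$ with constant $\Succ$ then has cost $2^{\Omega(h)}$, where the implied constant depends on $\beta$.

For a constant $\eta>0$, take instead $k=\lambda^{\lceil1/\eta\rceil}$, so that $h^{1/2+\eta}\ge k\lambda^2$. Standard SXDH then excludes rate $h^{1/2+\eta}$ at polynomial cost. We do not know whether a uniformly random description can give the $O(\log n)$ bound under these assumptions.

\section{Exponential Hardness Is Necessary}\label{sec-necessary}

We first recall the stateless stegosystem STL of~\cite{DIRR}. For each $w$-bit block $m_i$, its encoder draws up to $k$ samples. It sends the first sample $s$ with $f_K(s)=m_i$, where $f$ is a pseudorandom function, or the last sample if there is none. Suppose that $l$ documents are sent in all, over a channel of min-entropy $n$. By Theorems 4 and 5 of~\cite{DIRR}, apart from the insecurity of $f$, the insecurity and unreliability are at most
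\[
O\bigl(l^22^{2w-n}+le^{-k/2^w}\bigr)\qquad\text{and}\qquad l\bigl(2^we^{-2^{n-2w-1}}+e^{-k/2^{w+1}}\bigr).
\]
For a constant $C\ge1$, $w=C\lceil\log n\rceil$ and $k=2^{2w}$, both are negligible and the cost is polynomial.

A white-box encoder can treat the search for $s$ as a satisfiability problem. Say that \emph{circuit satisfiability has subexponential circuits} if there is a constant $b$ such that, for every $\eta>0$, satisfiability of circuits with $r$ inputs and size $N$ is decided by circuits of size $O(2^{\eta r}N^b)$.

\begin{theorem}\label{thm-necessary}
Suppose that there are pseudorandom functions secure against polynomial-size circuits, and that circuit satisfiability has subexponential circuits. Then, for every public channel and every polynomial length $l$, there is a white-box stegosystem of polynomial cost and rate $\omega(\log n)$ with negligible unreliability and negligible insecurity against polynomial-size adversaries.
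\end{theorem}

\begin{proof}
For each integer $C\ge1$, let $\mathit{ST}_C$ be STL with the parameters above and one change. For each block, the encoder picks a fresh key $K'$ for a pseudorandom function $f'$, and uses $f'_{K'}(j)$ as the coins of sample number $j\in\bool^{2w}$. For fixed $C$ there are polynomially many samples, so unreliability and insecurity remain negligible.

The encoder needs only the least $j$ with $f_K(\Samp(\omega;f'_{K'}(j)))=m_i$. It can find this $j$, or learn that there is none, with $2w+1$ satisfiability queries. The queried circuits have at most $2w$ inputs. Once $2w\le n$, their size is bounded by a polynomial in $n$ that does not depend on $C$. Taking $\eta=1/(2C)$ gives $2^{\eta\cdot2w}\le2n$. So there is a constant $d$, independent of $C$, such that $\mathit{ST}_C$ can be implemented at cost $n^d$ for all large $n$.

Choose $n_1<n_2<\cdots$ so that, for $n\ge n_C$, this cost bound holds, and both the unreliability of $\mathit{ST}_C$ and its insecurity against size $n^C$ are at most $n^{-C}$. Use $\mathit{ST}_C$ when $n_C\le n<n_{C+1}$.
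\end{proof}

Thus, if pseudorandom functions exist, any assumption that yields the $O(\log n)$ bound of Theorem~\ref{thm-main} must also rule out subexponential circuits for circuit satisfiability.

\end{document}
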